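# The Trade-off Between Depth and Rounds in Hierarchical Federated Regression with Dependent Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical Federated Learning (HFL) passes information from clients through layers of regional servers. Its accuracy is hard to guarantee for two reasons. First, the clients' data may be dependent. Second, each server can forward only a few short messages. We study how these features interact in $d$-dimensional linear regression with bounded, zero-mean, arbitrarily dependent noise. The risk is the squared prediction error of the worst client. Servers send $s$ bits upward per round, and downward messages are unrestricted. Consider the complete $s^2$-ary tree of depth $L$ with $n$ clients, where $s\ge(d+1)^{10}$, $d\ge(L\ln n)^2$ is large, and the data precision is between about $L\log d$ and $d$ bits. Up to factors $d^{O(1)}$, one plus the optimal risk in $r$ rounds is $d^{\Theta(L/r)}$ for deterministic protocols. For randomized protocols it lies between $d^{\Omega(L^{1/r})}$ and $d^{O(rL^{1/r})}$, which settles the order of the exponent for every fixed $r$. In particular, $O(\log L)$ randomized rounds reach an accuracy for which deterministic protocols need $\Omega(L/\log L)$ rounds. The gain comes from a new method in which regional servers tell clients when their data are redundant.

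**Keywords:** Parameter Aggregation, Hierarchical Federated Learning, Dependent Data, Round Complexity.

## 1. Introduction

Large sensor and IoT systems rarely connect every client to one server. Regional servers combine the messages of their children and forward a summary, and a central server produces the final model. For linear regression with independent noise, this arrangement costs nothing, because the least-squares statistics can be added along any tree.

Chen, Zhou and Zhou [1] observed that real deployments, such as urban water networks, depart from this picture in two ways. 1) The nodes are associated with one another, so their data are not independent. 2) Links suffer delays, so every synchronized exchange across the hierarchy is expensive. Their framework broadcasts regional models and adapts the aggregation mode of each layer. Behind this design lies a question about all aggregation rules: how much accuracy does a hierarchy lose on dependent data, and how quickly do further rounds recover it?

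We answer this question for worst-client linear regression. Neither dependence alone nor hierarchy alone raises the risk above a constant. Together they cause a large loss, and randomization changes the rate at which further rounds remove it. The contributions are as follows.

- We give a randomized method, the *regional sieve*. Regional lists certify that most clients are redundant, although no server ever holds the whole sample from which the lists are drawn. We also give a deterministic method that uses only sums.
- We prove lower bounds for any number of rounds on complete trees of sufficiently large fan-in. They allow arbitrary aggregation rules, unlimited computation and unlimited downward communication.
- In the regime stated in the abstract and in Section 5.1, the exponent of the optimal risk has order $L/r$ for deterministic protocols, up to an additive constant. For randomized protocols with fixed $r$ and large $L$, it has order $L^{1/r}$. When $r$ grows, the randomized exponents differ by a factor of order $r$.

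Section 2 reviews related work. Section 3 describes the model and the two methods. Section 4 proves the bounds, Section 5 compares them, and Section 6 concludes.

## 2. Related Work

We discuss hierarchical learning first, then summaries on trees and methods with several rounds.

Liu et al. [2] analyzed model averaging over clients, edge servers and a cloud. Chen et al. [1] added data-holding intermediate nodes and a switch between synchronous and asynchronous aggregation. Mohri et al. [3] proposed the worst mixture of clients as the federated objective. Julier and Uhlmann [4] fused estimates whose correlations are unknown. These works do not determine what an arbitrary protocol can achieve on a deep tree.

Agarwal et al. [5] formalized summaries that can be merged along a tree. Feldman et al. [6] compared such summaries with streaming algorithms, and Price and Xun [7] proved a lower bound for them in principal component analysis. Indyk et al. [8] constructed composable spectral summaries. Woodruff and Yasuda [9] obtained distortion $O(\sqrt{d\log n})$ for $\ell_\infty$ regression in a stream of polynomially bounded integers. With several rounds, Clarkson's sampling method [10] solves linear programs exactly, and Assadi et al. [11] proved trade-offs between rounds and communication for that exact problem. Cohen et al. [12] approximate the John ellipsoid with $O(\log n)$ weighted sums. As far as we know, earlier work gives neither the optimal approximation error as a function of depth and rounds nor the separation proved here.

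Several of our tools are borrowed. Algorithm 1 combines the retention of high-leverage rows [13] with tensor powers [14]. Algorithm 2 uses the online filter of [9], the sampling argument of Karger, Klein and Tarjan [15], and merge-and-reduce [16]. Its new ingredient is that a client may be certified by any of its ancestors, for several nested samples at once. The lower bound follows the general scheme of round elimination [17], with a new way of removing the bottom layers together with the first round.

## 3. A Hierarchical Framework with Dependent Clients

We first define the model and then present the two methods.

### 3.1. The description of the model

The network is a rooted tree $T$. Its $n$ leaves are clients and its other nodes are servers. A server with its own data is represented by attaching extra leaves. Client $i$ holds a *record* $(a_i,y_i)\in\mathbb R^d\times\mathbb R$, where $y_i$ is a noisy reading of $\langle a_i,\theta\rangle$ and $\theta$ is unknown.

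**Table 1.** Main notation

| Notation | Description |
|---|---|
| $n$, $L$ | Number of clients, depth of the tree |
| $d$, $D=d+1$ | Dimensions of the model and of a record |
| $r$, $s$ | Number of rounds, bits per upward server message |
| $w$ | Precision of the data |

A *round* is one upward sweep. Clients may send anything to their parents. Every server other than the root sends one $s$-bit message to its parent after hearing from its children. Between rounds, any amount of information may be passed down the tree. After round $r$ the root outputs $\hat\theta$.

Nodes have unlimited memory and may use arbitrary Borel rules. A randomized protocol also has a shared random string, independent of the data. Any way of weighting, discounting or ignoring children is allowed. The model therefore covers both aggregation modes of [1] whenever their upward traffic fits into $r$ rounds.

The risk of a protocol is
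$$\mathrm{Risk}=\sup\ \max_{i}\ \mathbb E\,\langle a_i,\hat\theta-\theta\rangle^2. \tag{1}$$
The supremum is over features, parameters and joint laws of the readings satisfying Assumptions 1 and 2 below. In particular, the noise has mean zero and magnitude at most $1$.

Two benchmarks are immediate. A server holding all records can fit every reading within $1$, which gives risk at most $4$ under any dependence. If the noise is uncorrelated, one round of summing $a_ia_i^\top$ and $a_iy_i$ gives risk at most $1$ on any tree, since least-squares leverages are at most $1$.

### 3.2. Two adaptive aggregation methods

Both methods maintain a shrinking set $A_t$ of active clients. When several outputs are feasible, they choose the one of least norm. A superscript $+$ denotes the pseudoinverse.

**Algorithm 1** Moment aggregation (deterministic)

*Input:* integers $r,p\ge1$. Put $\phi_i=(a_i,y_i)^{\otimes p}$ and $N_t=n^{1-(t-1)/r}$. Let $A_1$ contain all clients.

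1. In round $t$, add up $H_t=\sum_{i\in A_t}\phi_i\phi_i^\top$ along the tree.
2. Define $A_{t+1}=\{i\in A_t:\phi_i^\top H_t^+\phi_i>D^p/N_{t+1}\}$. If $t<r$, broadcast $H_t$ so that clients can apply this test.

*Output:* $\hat\theta$ such that $\sum_{i\in A_t}(\langle a_i,\hat\theta\rangle-y_i)^{2p}\le N_t$ for every $t\le r$. The root can evaluate these sums from the $H_t$.

For the second method, say that a list $K$ of records *covers* $a\in\mathbb R^d$ if
$$\langle a,f\rangle^2\le\sum_{j\in K}\langle a_j,f\rangle^2\quad\text{for all }f\in\mathbb R^d. \tag{2}$$
To *filter* a list, scan it and keep a record exactly when the records kept so far do not cover its feature vector. We will show that at most $q=8dw$ records are kept.

The *tree filter* on a set $S$ of clients works as follows. Members of $S$ send their records. Each server $v$, including the root, concatenates its children's lists from left to right and filters them. It forwards the resulting list $K_v(S)$.

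**Algorithm 2** The regional sieve (randomized)

*Input:* integers $r\ge1$, $J\ge2$ and $b\ge Jq$. Put $N_1=n$ and $N_{t+1}=JqN_t^{1/J}$. Let $A_1=\{i:a_i\ne0\}$.

In each round $t<r$:

1. Put $S_0=A_t$. For $j=0,\dots,J-2$, form $S_{j+1}$ by keeping each member of $S_j$ independently with probability $N_t^{-1/J}$.
2. Run the tree filters on $S_1,\dots,S_{J-1}$ in parallel. Every server then sends its lists down to its own clients.
3. Let $U_j$ consist of the clients $i\in S_j$ for which no ancestor $v$ has a list $K_v(S_{j+1})$ covering $a_i$. Put $A_{t+1}=S_{J-1}\cup U_0\cup\dots\cup U_{J-2}$.

In round $r$:

4. Active clients send their records with tag $0$. While a server holds $bq$ records with the same tag, it filters these $bq$ records and increases the tags of the survivors by one. It then forwards everything it holds.

*Output:* $\hat\theta$ such that $|\langle a_i,\hat\theta\rangle-y_i|\le1$ for every record held by the root.

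Algorithm 2 forwards some raw records, and we make no privacy claim for it.

## 4. The Analysis of Prediction Error

We use two assumptions.

**Assumption 1** (Bounded Noise). For every $i$, $\mathbb Ey_i=\langle a_i,\theta\rangle$ and $|y_i-\langle a_i,\theta\rangle|\le1$. The joint law of the readings is otherwise arbitrary.

**Assumption 2** (Finite Precision). Every entry of a record is a multiple of $2^{-w}$ in $[-2^w,2^w]$, where $w\ge8+\log_2D$ is an integer.

**Theorem 1.** On any tree with $n$ clients, Algorithm 1 can be run with $s=D^{2p}(4pw+\lceil\log_2n\rceil+2)$, and
$$\mathrm{Risk}\le4D\,n^{1/(pr)}. \tag{3}$$

*Proof.* After multiplication by $2^{2pw}$, each entry of a partial sum of $H_t$ is an integer of magnitude at most $n2^{4pw}$. This gives the message length.

The numbers $\phi_i^\top H_t^+\phi_i$, $i\in A_t$, sum to $\operatorname{rank}H_t\le D^p$. Hence $|A_{t+1}|<N_{t+1}$, and $A_{r+1}$ is empty. Since $|A_t|\le N_t$, the true parameter satisfies the output constraints, so $\hat\theta$ exists.

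Put $\psi=(\hat\theta,-1)^{\otimes p}$. Every client $i$ belongs to $A_t\setminus A_{t+1}$ for some $t\le r$, and then $\phi_i$ lies in the range of $H_t$. By Cauchy–Schwarz,
$$(\langle a_i,\hat\theta\rangle-y_i)^{2p}=\langle\phi_i,\psi\rangle^2\le(\phi_i^\top H_t^+\phi_i)(\psi^\top H_t\psi)\le D^p\frac{N_t}{N_{t+1}}=D^pn^{1/r}.$$
Taking roots and adding the noise bound proves (3). ∎

**Theorem 2.** Let $J\ge2$, $b\ge Jq$ and $n\le b^{J^r}$, where $q=8dw$. On any tree with $n$ clients, Algorithm 2 can be run whenever $s\ge bq(1+\log_bn)D(2w+2)$, and
$$\mathrm{Risk}\le4q^{\,rJ+2}. \tag{4}$$

*Proof.* **Step 1: a filter keeps at most $q$ records.** We repeat the argument of [9] to fix the constants. Multiply the features by $2^w$, making them integer vectors of squared norm at most $d16^w$. Let $G$ be the sum of $a_ja_j^\top$ over the records kept so far, and consider the product of its nonzero eigenvalues.

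A newly kept vector $a$ in the range of $G$ multiplies this product by $1+a^\top G^+a>2$. A vector outside the range multiplies it by its squared distance to the range. There are at most $d$ factors of the second kind. Their product is a nonzero Gram determinant of integer vectors, so it is at least $1$.

If $\kappa d$ records are kept, bounding each eigenvalue by the trace gives $2^{\kappa d-d}\le(\kappa d^216^w)^d$. Thus $\kappa-\log_2\kappa\le6w$. Since $\log_2\kappa\le\kappa/4$ for $\kappa\ge16$, we get $\kappa\le8w$.

**Step 2: few clients stay active.** Condition on $S_j$, and let $\pi=N_t^{-1/J}$. The tree filter on $S_{j+1}$ is equivalent to inserting its members one at a time from left to right. Each record climbs the tree, joining the lists of its ancestors, until it meets a list that covers it.

Scan $S_j$ in this order and reveal each sampling coin at its client's turn. Call a client *exposed* if no current list of any ancestor covers it just before its turn. This event depends only on earlier coins. An exposed client that is sampled joins the root's list, so
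$$\pi\,\mathbb E[\text{number of exposed clients}]\le q.$$
Lists only grow, and (2) is preserved when $K$ grows. Hence every member of $U_j$ was exposed, and $\mathbb E|U_j|\le q/\pi$.

If $\mathbb E|A_t|\le N_t$, it follows that
$$\mathbb E|A_{t+1}|\le N_t\pi^{J-1}+(J-1)q/\pi\le N_{t+1}.$$
Since $\sum_{j\ge0}J^{-j}\le2$, induction gives
$$\mathbb E|A_r|\le N_r\le(Jq)^2n^{1/J^{r-1}}\le b^{J+2}. \tag{5}$$

**Step 3: the loss in one sieve round.** For $f\in\mathbb R^d$, write $\Phi(S)=\max_{i\in S}\langle a_i,f\rangle^2$, with $\Phi(\emptyset)=0$. A member of $S_j\setminus U_j$ is covered by at most $q$ members of $S_{j+1}$. Therefore $\Phi(S_j)\le\max\{\Phi(U_j),q\Phi(S_{j+1})\}$, and
$$\Phi(A_t)\le q^{J-1}\Phi(A_{t+1})\quad\text{for every }f. \tag{6}$$

**Step 4: the last round.** At most $|A_r|/b^\tau$ records ever receive tag $\tau$, so no tag exceeds $\log_b|A_r|$. A server forwards fewer than $bq$ records per tag, each of $D(2w+2)$ bits. Padding lists with zero records gives the stated message length, which also suffices for the earlier rounds.

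Every filtered record is covered by at most $q$ records with the next tag. If $F$ is the root's final set, then
$$\Phi(A_r)\le|A_r|^{\log_bq}\,\Phi(F).$$
The true parameter satisfies the output constraints, so $\hat\theta$ exists. For $f=\hat\theta-\theta$ we have $\Phi(F)\le4$. Since $\log_bq\le1$, Jensen's inequality with (5) and (6) gives
$$\mathbb E\max_i\langle a_i,\hat\theta-\theta\rangle^2\le4q^{(r-1)(J-1)}q^{J+2}\le4q^{rJ+2}.\qquad∎$$

The next theorem limits every protocol in the model.

**Theorem 3.** There is an absolute constant $c>0$ with the following property. Let $T$ be the complete $m$-ary tree of depth $L$, where $m\ge100L^2D^2s$, and let $w\ge8+L\log_2D$. For integers $r\ge1$ and $h\ge2$, the bound
$$1+\mathrm{Risk}\ \ge\ \frac1{d^2}\left(\frac{c\,d}{L\ln n}\right)^{h-1} \tag{7}$$
holds

(a) for every deterministic $r$-round protocol, if $L\ge rh+1$;

(b) for every randomized $r$-round protocol, if $L\ge2(2h+1)^r$.

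*Proof.* In both cases $rh<L$. Put $k=\lfloor D/L\rfloor$. If $k\le8\ln n$, the right side of (7) is at most $1$ for $c\le1/9$. We therefore assume $k>8\ln n$, which implies $k\ge20$. Set
$$\gamma=\sqrt{8\ln n/k}<1,\qquad\delta=\gamma^{h-1}.$$

Until the last step we consider *vector protocols*. They obey the same communication rules, but clients hold vectors and the root outputs a vector $\nu$. The output *misses* a unit vector $u$ if $\langle\nu,u\rangle^2\le\|\nu\|^2/2$. We will construct inputs lying within $\delta$ of a hyperplane $u^\perp$ on which the output misses $u$. Total variation distance is denoted by TV.

**Step 1: a subtree that contains a prescribed vector.** Let $D'\ge k$, and let $O$ be a Haar-distributed orthogonal matrix of order $D'+(h-1)(k-1)$. Its first $D'$ columns span a space $W$. For $x\in\mathbb R^{D'}$, write $Ox$ for the corresponding vector of $W$. Split the other columns into $h-1$ groups of size $k-1$, spanning $B_1,\dots,B_{h-1}$.

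Take a complete $m'$-ary tree of height $h$ with at most $n$ leaves. Leaves have height $0$. Working downward, give the children of each node $v$ independent uniform unit vectors from
$$V_v=\begin{cases}W,&v\text{ is the top node},\\ B_l\oplus\operatorname{span}(z_v),&v\text{ has height }1\le l<h,\end{cases}$$
where $z_v$ is the vector given to $v$. The leaves' vectors are the inputs. We call this random labelling a *null gadget*.

For a unit vector $x\in\mathbb R^{D'}$ and a leaf $\lambda$, an *$(x,\lambda)$-gadget* is generated in the same way, with one change. Every node below the top on the path to $\lambda$ receives $Ox$.

Call a gadget *clean* if $|\langle z_{v'},z_v\rangle|\le\gamma$ for every randomly drawn $z_{v'}$ whose parent $v$ is not the top. A coordinate of a uniform unit vector in $\mathbb R^k$ exceeds $\gamma$ in magnitude with probability at most $2e^{-k\gamma^2/2}=2n^{-4}$ [18, Lemma 2.2]. Given $O$ and $\lambda$, either gadget is therefore clean with probability at least $1-4n^{-3}$.

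Let $\mathcal P$ be the orthogonal projection onto $W$. Below the top edges, $\mathcal Pz_{v'}=\langle z_{v'},z_v\rangle\mathcal Pz_v$. Hence every leaf vector $z$ of a clean gadget satisfies
$$\|\mathcal Pz\|\le\delta\qquad\text{or}\qquad\mathcal Pz=\beta\,Ox\ \text{ with }|\beta|\le1. \tag{8}$$
The second alternative is needed only in an $(x,\lambda)$-gadget. From now on, both gadgets are conditioned on being clean, given $O$ and $\lambda$.

**Step 2: the first round hides the vector.** Fix deterministic first-round rules in the gadget, with the top also sending $s$ bits. Given $O$, let $Q$ and $P_{x,\lambda}$ be the laws of the top's message in the two gadgets. We claim that for every fixed unit vector $x$ and uniform $\lambda$,
$$\mathbb E_{O,\lambda}\,\mathrm{TV}(P_{x,\lambda},Q)\le\varepsilon(m'):=h\sqrt{s/m'}+8n^{-3}. \tag{9}$$

The second term pays for removing the conditioning, so consider unconditioned gadgets. Let $v_l$ be the ancestor of $\lambda$ at height $l$. In *hybrid $l$*, the nodes $v_l,\dots,v_{h-1}$ receive $Ox$ and all other vectors are drawn by the usual rule. Hybrid $0$ is the $(x,\lambda)$-gadget and hybrid $h$ is null.

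Given $O$ and $\lambda$, hybrids $l-1$ and $l$ differ only below $v_l$, and the remaining inputs are independent of that subtree. It thus suffices to compare the laws of the message $M$ sent by $v_l$. Put
$$\mathcal F=(v_l,B_1,\dots,B_{l-1},V_{v_l}).$$
In hybrid $l$, the law of the subtree below $v_l$ depends only on $\mathcal F$. In hybrid $l-1$, it is that law conditioned on $z_{v_{l-1}}=Ox$.

Given $\mathcal F$, the child $v_{l-1}$ is uniform. Independently, $Ox$ is uniform on the unit sphere of $V_{v_l}$. Indeed, the joint law of the subspaces and $Ox$ is invariant under orthogonal maps, and a map acting only inside $V_{v_l}$ fixes $\mathcal F$.

The expected distance therefore equals the left side below, where $v'$ ranges over the children of $v_l$ and laws refer to hybrid $l$. By the inequalities of Pinsker and Jensen,
$$\frac1{m'}\sum_{v'}\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(M\mid z_{v'},\mathcal F),\mathrm{Law}(M\mid\mathcal F)\big)\le\sqrt{\frac1{2m'}\sum_{v'}I(M;z_{v'}\mid\mathcal F)}.$$
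The vectors $z_{v'}$ are conditionally independent, so the mutual informations sum to at most the entropy of $M$, which is at most $s\ln2$. Adding the $h$ hybrid steps proves (9).

**Step 3: nesting the gadgets.** Let $T_0$ be a root with $m$ children. Obtain $T_t$ by replacing each leaf of $T_{t-1}$ with a complete $m_t$-ary tree of height $h$. Let $n_t$ be the number of leaves of $T_t$. We take
$$m_t=m\ \text{ in case (a)},\qquad m_t=m\,n_{t-1}^2\ \text{ in case (b)}.$$

Write $n_t=m^{L_t}$. In case (a), $L_r=rh+1\le L$. In case (b), $L_t=(2h+1)L_{t-1}+h$, so $L_r=\frac32(2h+1)^r-\frac12\le L$.

A protocol on $T$ therefore induces one on $T_r$. A node with $m^j$ children simulates $j$ layers of $T$. If layers remain at the bottom, each leaf of $T_r$ simulates them, placing its input at one client and zero at the others.

Put $D_t=D-(r-t)(h-1)(k-1)$, so that $D_0\ge k$ and $D_r=D$. An *input* on $T_t$ has unit vectors of $\mathbb R^{D_t}$ on a fixed set $X_t$ of leaves and zero elsewhere. A *frame* is an orthonormal basis $u,e_1,\dots,e_{D_t-1}$ together with a leaf for each $e_j$. An input *fits* the frame if each $e_j$ is held by its leaf and every input vector $x_i$ satisfies $|\langle x_i,u\rangle|\le\delta$.

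We define $X_t$ and a law $\mu_t$ of an input and a frame. Under $\mu_0$, the basis is Haar distributed, child $j$ of the root holds $e_j$, and the other leaves hold zero. To obtain $\mu_t$:

1. Draw from $\mu_{t-1}$. Independently draw $O$ with $D'=D_{t-1}$, and a uniform leaf $\lambda_v$ below each $v\in X_{t-1}$.
2. Replace the vector $x_v$ at each $v\in X_{t-1}$ by an $(x_v,\lambda_v)$-gadget, independently given these choices.
3. Map the old basis by $O$. A basis vector formerly assigned to $v$ is now assigned to $\lambda_v$.
4. Take the remaining columns of $O$ as the new vectors $e_j$, $D_{t-1}\le j<D_t$. Place $e_j$ at the leftmost leaf below child $j$ of the root.

The children used in item 4 exist because $m\ge D$, and they previously held only zeros. The set $X_t$ consists of the leaves below $X_{t-1}$ and the leaves used in item 4. By (8), the input always fits its frame.

**Step 4: removing one round.** Let $\Pi$ be a deterministic $t$-round vector protocol on $T_t$. Draw $O$ and the $\lambda_v$ as above. For each $v\in X_{t-1}$, also draw an independent null gadget $Z_v$ and a uniform seed. Let $M_v$ be the first-round message of $v$ on $Z_v$, and let $\omega$ denote all these choices.

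We *lift* any input $(x_v)$ on $T_{t-1}$ as follows. If $P_{x_v,\lambda_v}(M_v)>0$, use the seed to draw an $(x_v,\lambda_v)$-gadget conditioned on sending $M_v$. Otherwise use $Z_v$, and call $x_v$ *erased*. Add the new basis vectors and lift frames as in items 3 and 4.

A probability kernel between standard Borel spaces can be realized as a Borel function of a uniform seed [19, Lemma 3.22]. We use such a function, and we also erase on the null event that it fails to return a clean gadget of the required kind. The lift has three properties.

(i) By (8), an input within $\delta$ of $u^\perp$ lifts to an input within $\delta$ of $(Ou)^\perp$.

(ii) For fixed $v$ and $x_v$, given $O$ and $\lambda_v$, the probability of erasure is at most $\mathrm{TV}(P_{x_v,\lambda_v},Q)$. The law of the resulting gadget is within the same distance of an $(x_v,\lambda_v)$-gadget. This is because the two laws arise by applying one kernel to $Q$ and to $P_{x_v,\lambda_v}$.

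(iii) For fixed $\omega$, lifting, running $\Pi$ and projecting its output onto $W\cong\mathbb R^{D_{t-1}}$ is a deterministic $(t-1)$-round protocol $\Pi_\omega$ on $T_{t-1}$. If $\Pi_\omega$ misses $u$, then $\Pi$ misses $Ou$ on the lifted input.

To verify (iii), note that each $v\in X_{t-1}$ sends $M_v$ in the first round, whatever its input. The inputs below all other leaves of $T_{t-1}$ depend only on $O$. Thus $\omega$ fixes everything that the servers of $T_{t-1}$ learn in the first round, and everything they then send down. Each leaf of $T_{t-1}$ simulates its own subtree, so only rounds $2,\dots,t$ need to be carried out. Finally, projection preserves the inner product with $Ou$ and does not increase the norm.

**Step 5: the two inductions.** A protocol with no rounds has a constant output. By Markov's inequality, it misses a uniform $u\in\mathbb R^{D_0}$ with probability at least $1-2/k\ge0.9$. Also, $rh\sqrt{s/m}\le1/(10D)$.

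*Case (b).* Let $p_t$ be the infimum, over deterministic $t$-round protocols, of the probability of a miss under $\mu_t$. Draw an input and frame from $\mu_{t-1}$ independently of $\omega$. By (ii) and (9), their lift has a law within $n_{t-1}\varepsilon(m_t)$ of $\mu_t$. By (iii),
$$p_t\ge p_{t-1}-n_{t-1}\varepsilon(m_t)\ge p_{t-1}-h\sqrt{s/m}-8n^{-2}.$$
Hence $p_r\ge3/4$. Averaging over the random string gives the same bound for randomized protocols.

*Case (a).* Here the input may depend on the protocol, so only the basis vectors must escape erasure. Say that a frame *defeats* a protocol if the output misses $u$ on some input fitting that frame. This event is analytic and hence universally measurable. Let $p'_t$ be the infimum, over deterministic $t$-round protocols, of the probability that the frame of $\mu_t$ defeats the protocol. Then $p'_0\ge0.9$.

Draw the frame of $\mu_{t-1}$ independently of $\omega$. Its lift has exactly the law of the frame of $\mu_t$. With probability at least $p'_{t-1}$ it defeats $\Pi_\omega$.

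Whether a basis vector is erased depends only on the frame and $\omega$. By (ii) and (9), some basis vector is erased with probability at most $D\varepsilon(m)$. If none is, then by (i) every fitting input lifts to an input fitting the lifted frame. By (iii),
$$p'_t\ge p'_{t-1}-D\varepsilon(m),\qquad\text{so}\qquad p'_r\ge0.9-0.1-8LDn^{-3}\ge3/4.$$

Under $\mu_r$, the vector $u$ is uniform on the sphere. Its last coordinate $u_D$ has density at most $\sqrt{D/(2\pi)}$, so
$$|u_D|\ge1/(20\sqrt D) \tag{10}$$
with probability at least $0.95$. In either case, there is therefore a fixed frame satisfying (10), and a fixed input fitting it, on which the protocol misses $u$ with probability at least $1/2$.

**Step 6: returning to regression.** Put $\sigma=1/(80\sqrt D\,\delta)$. Turn the given regression protocol into a vector protocol as follows. A client holding $x_i$ rounds $\sigma x_i$ to the grid and uses the result as its record $(a_i,y_i)$. The root outputs $\nu=(\hat\theta,-1)$.

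The rounding error has norm at most $\sqrt D\,2^{-w}\le1/(80\sqrt D)$. Since $\sigma\le D^{L/2}$, all entries remain in the allowed range even after a change by $1$.

Take the input and frame supplied by Step 5, and define $\theta$ by $(\theta,-1)=-u/u_D$. The residuals $\rho_i=\langle a_i,\theta\rangle-y_i$ satisfy
$$|\rho_i|\le20\sqrt D\left(\sigma\delta+\frac1{80\sqrt D}\right)=\frac12.$$
Let $\xi$ be uniform on $[0,1]$ and common to all clients. Define the readings
$$Y_i=y_i+\operatorname{sign}(\rho_i)\,\mathbf 1\{\xi<|\rho_i|\}.$$
They satisfy Assumptions 1 and 2, and with probability at least $1/2$ they all equal the $y_i$. Thus, with probability at least $1/4$, the readings are the $y_i$ and the output misses $u$.

On this event, $\sum_j\langle e_j,\nu\rangle^2\ge\|\nu\|^2/2$. Put $\alpha=\sigma/\sqrt{2D}$ and first suppose $\alpha\ge2$. Over the $d$ clients holding the $e_j$, the root mean square of $\langle a_i,\hat\theta\rangle-y_i$ is at least $(\alpha-\frac12)\|\nu\|\ge\alpha-\frac12$. The root mean square of $\langle a_i,\hat\theta-\theta\rangle$ is then at least $\alpha-1\ge\alpha/2$.

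Some client consequently has expected squared error at least $\alpha^2/16$. If $\alpha<2$, then $1\ge\alpha^2/16$ anyway. In both cases,
$$1+\mathrm{Risk}\ge\frac{\alpha^2}{16}=\frac1{204800\,D^2}\left(\frac k{8\ln n}\right)^{h-1}.$$
Since $k\ge d/(2L)$, $D\le2d$ and $h\ge2$, this proves (7) for a suitable absolute $c$. ∎

## 5. Performance Comparison

We now compare the two methods with the best possible protocols on a common network. The comparison is analytical.

### 5.1. Setup

Let $T$ be the complete $s^2$-ary tree of depth $L\ge2$, so that $n=s^{2L}$. Assume that $d$ exceeds a sufficiently large absolute constant and that
$$s\ge D^{10},\qquad d\ge(L\ln n)^2,\qquad8+L\log_2D\le w\le d. \tag{11}$$
For example, $s=D^{10}$ and $w=d$ are admissible for all large $d\ge L^5$. Let $R_{\rm det}(r)$ and $R_{\rm rand}(r)$ be the infima of (1) over deterministic and randomized $r$-round protocols.

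### 5.2. Performance Under Different Numbers of Rounds

**Theorem 4.** In the setting of Section 5.1, for every $r\ge1$,
$$d^{\,L/(3r)-3}\ \le\ 1+R_{\rm det}(r)\ \le\ d^{\,17L/r+2}, \tag{12}$$
$$d^{\,L^{1/r}/12-3}\ \le\ 1+R_{\rm rand}(r)\ \le\ d^{\,21rL^{1/r}}. \tag{13}$$

*Proof.* By (11), $s^2\ge100L^2D^2s$ and $cd/(L\ln n)\ge c\sqrt d\ge d^{1/3}$. Theorem 3 therefore gives the exponent $(h-1)/3-2$. For $h<2$ this exponent is negative, and the bound is trivial.

For the lower bound in (12), take $h=\lfloor(L-1)/r\rfloor\ge L/r-1$. For the lower bound in (13), take $h=\lfloor L^{1/r}/4-1/2\rfloor$. If $h\ge2$, then $2(2h+1)^r\le2L/2^r\le L$.

For the upper bound in (12), apply Theorem 1 with $p=\lfloor\frac14\log_Ds\rfloor\ge\frac18\log_Ds$. Its messages have at most $6pD^{2p+1}\le D^{4p}\le s$ bits. Its risk is at most $4D^{1+16L/r}$, which suffices for large $d$.

For the upper bound in (13), apply Theorem 2 with $b=\lceil\sqrt s\rceil$ and $J=\lceil(4L)^{1/r}\rceil\ge2$. Then $q\le8d^2$, $Jq\le40d^{5/2}\le b$ and $n\le b^{4L}\le b^{J^r}$. The messages have at most $160D^{9/2}\sqrt s\le s$ bits. Since $4^{1/r}\le1+3/r$,
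$$rJ+2\le(r+3)L^{1/r}+r+2\le7rL^{1/r}.$$
Finally, $1+4q^{rJ+2}\le d^{3(rJ+2)}$ for $d\ge40$. ∎

**Table 2.** The exponent $\log_d(1+\text{optimal risk})$ under (11), for large $L$

| Rounds | Deterministic | Randomized |
|---|---|---|
| $2$ | $\Theta(L)$ | $\Theta(\sqrt L)$ |
| Any fixed $r$ | $\Theta(L)$ | $\Theta(L^{1/r})$ |
| $\lceil\log_2L\rceil$ | $\Theta(L/\log L)$ | $O(\log L)$ |

By (12), a deterministic protocol needs $\Omega(L/\log L)$ rounds to reach risk $d^{O(\log L)}$. The regional sieve reaches it in $\lceil\log_2L\rceil$ rounds. By (13), every randomized protocol needs $\Omega(\log L/\log\log L)$ rounds for that risk.

## 6. Conclusion

For worst-client linear regression with bounded dependent noise, in the regime (11), we have determined how rounds compensate for depth. Deterministic rounds divide the exponent $L$ by $r$, up to constants, and plain summation attains this rate. For fixed $r$, randomization with regional feedback replaces the exponent by $L^{1/r}$, and no aggregation rule achieves a smaller order.

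Two questions remain open here. The exponents in (13) differ by a factor of order $r$, so we do not know whether $O(\log L)$ randomized rounds can achieve risk $d^{O(1)}$. We also have not determined the optimal randomized risk when only the central server may send feedback.
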